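# Quantifying the limits of nonlinear preconditioning for well-conditioned distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-conditioned distribution can always be transported to a Gaussian, so in principle nonlinear preconditioning removes the condition number entirely. We ask whether a map of moderate complexity can remove part of it. In the worst case it cannot. Fix $1\le\kappa'<\kappa$ and $\epsilon<1$. There is a $c>0$ such that, in large dimension $d$, every family of diffeomorphisms described by at most $e^{c\sqrt d}$ bits fails on some smooth target with condition number at most $\kappa$. Failure means that no map in the family brings the target within total variation distance $\epsilon$ of any distribution with condition number at most $\kappa'$. A similar statement holds for maps of any size learned from $e^{c\sqrt d}$ draws and gradient evaluations. Conversely, for fixed $\kappa$ and $\epsilon>0$, and with mode and scale normalised, $e^{O(\sqrt d\log d)}$ bits suffice to come within $\epsilon$ of a standard Gaussian. The proofs use a dimension-free reverse Pinsker inequality for well-conditioned distributions.

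## 1 Introduction

Guarantees for Markov chain Monte Carlo (MCMC) on strongly log-concave targets deteriorate with the condition number $\kappa$ (see e.g. Andrieu et al., 2024). Preconditioning replaces the target $\Pi$ by a pushforward $g_\#\Pi$ whose condition number is hoped to be smaller.

Hird and Livingstone (2023) studied when a linear map $g$ achieves this. Their first result is negative. They exhibit a target with an oscillating Hessian whose condition number no linear map reduces, and they propose nonlinear maps as a direction for further work. Such maps are already in use, as transport maps and normalising flows (Parno and Marzouk, 2018; Hoffman et al., 2019).

There are reasons to expect nonlinear maps to do much better. The example of Hird and Livingstone is a product measure, and a coordinatewise map makes it exactly Gaussian. Moreover a preconditioner need not be exact, because the Markov chain corrects whatever it leaves undone. One might therefore expect a gradual trade-off, in which richer maps give smaller condition numbers.

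We show that over the well-conditioned class there is almost no such trade-off. For fixed $\kappa$, lowering the condition number by one per cent takes $\exp(d^{1/2+o(1)})$ bits, and so does transporting the target almost exactly to a Gaussian.

### 1.1 Notation

We identify measures with their densities. For probability measures we write $\mathrm{ov}(\mu,\nu):=\int\min(\mu,\nu)=1-\mathrm{TV}(\mu,\nu)$ for the *overlap*, and $\mathrm{KL}(\mu|\nu)$ for the relative entropy.

The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For functions and random variables, $\|\cdot\|_p$ is the $L^p$ norm. We put $[N]:=\{1,\dots,N\}$.

A family $\mathcal G$ of maps has *size* $\log_2|\mathcal G|$. A flow with $p$ parameters stored in double precision therefore has size at most $64p$, whatever its architecture.

Asymptotic notation refers to $d\to\infty$. The constants $c,C$ may change from line to line.

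### 1.2 Main contributions

In the following informal statements $\kappa>1$ is fixed and $d$ is large.

**Result 1.** *For any family of maps of size $e^{o(\sqrt d)}$ there is a target, with condition number at most $\kappa$, whose condition number no map in the family brings below $\kappa-o(1)$. This remains true if 99% of the mass of the pushforward may be altered before the condition number is measured.*

This is Theorem 1. The last clause matters because the condition number is a supremum over the state space, and can be made large by features that a sampler never meets. Result 1 shows that the obstruction is present in the bulk of the distribution. No bounds on the derivatives of the maps are assumed.

**Result 2.** *The same limit applies to maps of unrestricted size that are learned from $e^{o(\sqrt d)}$ independent draws and evaluations of the potential and its gradient.*

This is Theorem 2. It covers maps fitted during a pilot run or a warm-up phase.

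**Result 3.** *For fixed $\epsilon>0$, a family of size $e^{O(\sqrt d\log d)}$ brings every target with condition number at most $\kappa$, and with normalised mode and scale, within $\epsilon$ of a standard Gaussian.*

This is Theorem 3. It is a covering argument, included to show that the exponent $1/2$ in Result 1 is correct.

**Result 4.** *If two well-conditioned distributions have overlap bounded away from zero, then their relative entropy is bounded independently of the dimension.*

This is Proposition 5, which is used in the proofs of all three theorems.

## 2 Preconditioning and the condition number

### 2.1 Well-conditioned distributions

For $0<m\le M$, let $\mathcal W(m,M)$ be the set of probability densities $e^{-V}$ on $\mathbb R^d$ for which $V$ is $m$-strongly convex and $\nabla V$ is $M$-Lipschitz. The condition number $\kappa(\nu)$ is the infimum of $M/m$ over the classes containing $\nu$. Mollifying $V$ gives a smooth member of the same class, arbitrarily close in total variation.

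Our targets come from
$$\mathcal C_d(\kappa):=\{\Pi\in\mathcal W(1,\kappa):\ \Pi\text{ has its mode at }0\}.$$
We write $\Pi\propto e^{-U}$ with $U(0)=0$. A preconditioner is a diffeomorphism $g$ of $\mathbb R^d$, and we assess it by $\kappa_\epsilon(g_\#\Pi)$, where
$$\kappa_\epsilon(\mu):=\inf\{\kappa(\nu):\mathrm{TV}(\mu,\nu)\le\epsilon\}.$$
Taking $\epsilon=0$ gives the criterion of Hird and Livingstone. A larger $\epsilon$ favours the preconditioner.

### 2.2 Earlier work

Recent work on preconditioning has concentrated on learning a good linear map (Hird, Maire and Negrea, 2026; Hofgard and Lindsey, 2026; Seyboldt, Carlson and Carpenter, 2026). The polynomial lower bounds in $\kappa$ of Chewi et al. (2024) use Gaussian targets, so they do not restrict what a preconditioner can achieve once it has been found.

Sampling itself is far cheaper than the bounds above. For $\kappa=2$ and a known mode, $d^{o(1)}$ first-order queries give a sample to within total variation distance $1/10$ (OpenAI, 2026).

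The closest antecedents of our results are in learning theory. Klivans, O'Donnell and Servedio (2008) showed that learning convex sets under the Gaussian measure has complexity $\exp(\tilde\Theta(\sqrt d))$. Our targets are built from random polytopes like those of Nazarov (2003). The low-frequency truncation behind Theorem 3 is also familiar from this literature (see e.g. Bizeul and Klartag, 2025).

Lower bounds for learning do not directly give Result 1, since a preconditioner need not identify the target. The well-conditioned approximation to $g_\#\Pi$ may depend on $\Pi$ in an arbitrary way, and its description is not counted.

### 2.3 Standard inequalities

Let $\nu=e^{-V}$ with $V$ 1-strongly convex, and put $\mathcal L:=\Delta-\nabla V\cdot\nabla$. Facts (F1)–(F3) can be found in Bakry, Gentil and Ledoux (2014).

**(F1)** The Poincaré, log-Sobolev and Talagrand inequalities hold:
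$$\mathrm{Var}_\nu f\le\|\nabla f\|_2^2,\qquad W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu|\nu)\le\int|\nabla\log(\mu/\nu)|^2d\mu .$$
Also $\|e^{\mathcal L}f\|_2\le\|f\|_{3/2}$, and $\nu(f>\int f\,d\nu+t)\le e^{-t^2/2}$ for 1-Lipschitz $f$. If the mode is $0$ then $\int|x|^2d\nu\le d$.

**(F2)** If $\nabla V$ and $\nabla f$ are $M$-Lipschitz, Bochner's formula gives $\|\mathcal Lf\|_2^2\le M^2d+M\|\nabla f\|_2^2$.

**(F3)** If $\varphi\ge0$ is locally Lipschitz and $\nu(\varphi>0)\le p<1/2$, then
$$\int|\nabla\varphi|\,d\nu\ge\Phi^{-1}(1-p)\int\varphi\,d\nu,$$
where $\Phi$ is the standard normal distribution function. This is the isoperimetric inequality of Bakry and Ledoux (1996) combined with the co-area formula.

**(F4)** For any probability measures, $\int f\,d\mu\le\mathrm{KL}(\mu|\nu)+\log\int e^fd\nu$. In particular
$$\mu(E)\le\frac{\mathrm{KL}(\mu|\nu)+\log2}{\log(1/\nu(E))}.$$

We also use the inequalities of Efron–Stein, McDiarmid and Bernstein (Boucheron, Lugosi and Massart, 2013).

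## 3 Nonlinear preconditioning

### 3.1 Unpreconditionable distributions

**Theorem 1.** *Fix $1\le\kappa'<\kappa$ and $0\le\epsilon<1$. There are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. For every family $\mathcal G$ of diffeomorphisms of $\mathbb R^d$ of size at most $e^{c\sqrt d}$, some $\Pi\in\mathcal C_d(\kappa)$ with smooth potential satisfies*
$$\kappa_\epsilon(g_\#\Pi)>\kappa'\qquad\text{for all }g\in\mathcal G.$$

A *training procedure with budget $Q$* is a randomised rule that receives $Q$ independent draws from $\Pi$, evaluates $(U,\nabla U)$ at $Q$ adaptively chosen points, and returns a diffeomorphism $\hat g$. Its computation is unrestricted, but $\hat g$ has no further access to $U$.

**Theorem 2.** *Fix $1\le\kappa'<\kappa$ and $0\le\epsilon<1$. There are $c>0$ and $d_0$ such that, for $d\ge d_0$ and every training procedure with budget at most $e^{c\sqrt d}$, some $\Pi\in\mathcal C_d(\kappa)$ satisfies*
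$$\mathbb P\big(\kappa_\epsilon(\hat g_\#\Pi)\le\kappa'\big)<1/100 .$$

Both theorems are proved in Appendix A.4. Slightly beyond this scale the obstruction disappears.

**Theorem 3.** *Fix $\kappa\ge1$ and $0<\epsilon<1$. There is a constant $C$ such that for every $d\ge2$ some family $\mathcal G$ of diffeomorphisms, of size at most $e^{C\sqrt d\log d}$, satisfies*
$$\min_{g\in\mathcal G}\mathrm{TV}\big(g_\#\Pi,\mathcal N(0,\mathbf I_d)\big)\le\epsilon\qquad\text{for all }\Pi\in\mathcal C_d(\kappa).$$

The proof is in Appendix A.5. Since the identity map always achieves $\kappa$, Theorems 1 and 3 give the following.

**Corollary 4.** *Fix $\kappa>1$ and $0<\epsilon<1$. The quantity*
$$\inf_{\mathcal G\text{ of size at most }S}\ \sup_{\Pi\in\mathcal C_d(\kappa)}\ \min_{g\in\mathcal G}\ \kappa_\epsilon(g_\#\Pi)$$
*tends to $\kappa$ if $\log S=o(\sqrt d)$, and equals $1$ if $\log S\ge C\sqrt d\log d$.*

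To treat arbitrary maps we need a quantity that no change of variables can alter. We index targets by strings $\xi\in\{\pm1\}^N$ and ask what one draw reveals about individual bits of $\xi$. The next three subsections show that the answer bounds the condition number from below.

### 3.2 A reverse Pinsker inequality

**Proposition 5.** *Let $\nu,\nu'\in\mathcal W(1,M)$ and $W:=\log(\nu/\nu')$.*

*(i) If $\mathrm{ov}(\nu,\nu')\ge\alpha>0$, then for some $C=C(M,\alpha)$,*
$$\mathrm{KL}(\nu|\nu')^2\le\int W^2d\nu\le C,\qquad\int|\nabla W|^2d\nu\le C\sqrt d.$$

*(ii) There is an $\epsilon_0=\epsilon_0(M)>0$ such that $\mathrm{Var}_\nu W\le\epsilon_0$ implies $\mathrm{ov}(\nu,\nu')\ge1/2$.*

The proof, in Appendix A.1, shows that the fine-scale part of $W$ is nearly Gaussian. It therefore cannot be small on one substantial set and very large elsewhere. The argument uses the stochastic localisation of Eldan (2013). It is in the spirit of second-order Poincaré inequalities (Chatterjee, 2009) and martingale embeddings (Eldan, Mikulincer and Zhai, 2020).

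### 3.3 Targets that reveal their facets

Put $\lambda:=\kappa-1$. Our targets are products of distributions with potentials
$$\tfrac12|x|^2+\tfrac\lambda2\,\mathrm{dist}(x,P)^2,$$
where $P$ is an intersection of slabs and the bit $\xi_a$ says whether the $a$th slab is absent.

Let $r=\sqrt{2\log N}$. Roughly speaking, a draw overshoots a constant times $de^{-z}$ candidate slabs by a distance $z/r$. Each overshoot biases the corresponding bit by $\lambda z^2/(4r^2)$.

**Proposition 6.** *Fix $\lambda=\kappa-1>0$ and $\eta\in(0,1/10)$. There are $c_0,z_0>0$ with the following property. For every fixed $z\ge z_0$ and $\zeta\in(0,1)$, and all large $d$, there exist*

- *an integer $N$ with $\log N\asymp\sqrt d$, and a number $k\ge c_0e^{-z}d$;*
- *targets $\Pi_\xi\in\mathcal C_d(\kappa)$ for $\xi\in\{\pm1\}^N$, and a distribution $\bar\Pi$;*
- *a measurable assignment $x\mapsto D(x)\subset[N]$ with $|D(x)|\le k$.*

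*With $r:=\sqrt{2\log N}$ and $\beta:=(1-\eta)\lambda z^2/(4r^2)$, these satisfy:*

*(a) $\bar\Pi(a\in D(x))\le N^{-1+o(1)}$, uniformly in $a$.*

*(b) $\beta^2k\ge1/\zeta$.*

*(c) At least half of the strings are regular, meaning that, with a uniform constant,*
$$\mathrm{KL}(\Pi_\xi|\bar\Pi)=O(1)\quad\text{and}\quad\Pi_\xi\Big(\sum_{a\in D(x)}\xi_a\ge\beta k\Big)\ge1-\zeta .$$

*(d) For each $x$, the pair $(U_\xi(x),\nabla U_\xi(x))$ takes at most $(N+1)^d$ values as $\xi$ varies.*

The proof is in Appendix A.2.

### 3.4 What a better conditioned family can reveal

We next bound the biases that a family with condition number $1+\lambda'$ can produce. Fix $\lambda'>0$, $\eta\in(0,1/10)$ and $B\ge1$.

**Assumption 3.1.** We have $\log N\asymp\sqrt d$, $d\le S=N^{o(1)}$ and $H\subset[N]$. The set $A\subset\{\pm1\}^H$ has density at least $e^{-S}$, and $\mathbb E$ denotes the average over $\xi\in A$. The densities $\nu_0=e^{-V_0}$ and $\nu_\xi=e^{-V_\xi}$, for $\xi\in A$, are smooth members of $\mathcal W(1,1+\lambda')$. With $Z_\xi:=\nabla V_\xi-\nabla V_0$,
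$$\min_{\xi\in A}\mathrm{ov}(\nu_0,\nu_\xi)=\Omega(1),\qquad\int\big\|\mathbb E\,Z_\xi Z_\xi^T\big\|_F^2\,d\nu_0=O(\sqrt d).$$

Define
$$w_\xi:=\Big(\frac1{\nu_\xi}+\frac1{B\nu_0}\Big)^{-1},\qquad\mu:=\mathbb Ew_\xi+\frac{\nu_0}B,\qquad b_a:=\frac{\mathbb E[\xi_a(w_\xi+\nu_0/B)]}{\mu}.$$
Thus $b_a(y)$ is the posterior mean of $\xi_a$ under a smoothly truncated likelihood.

**Proposition 7.** *Under Assumption 3.1 there is a set $H_0\subset H$, with $|H_0|\le N^{1-\eta+o(1)}$, such that $|\mathbb E\xi_a|\le1/d$ for $a\in H\setminus H_0$. Moreover, for every fixed $s\ge2$,*
$$\sum_{a\in H\setminus H_0}\int\Big(|b_a|-\frac{\lambda's^2}{4(1-\eta)^2r^2}\Big)_+d\mu\le\big(C_0se^{-s}+o(1)\big)\frac{\lambda'd}{r^2}.$$
*Here $r=\sqrt{2\log N}$ and $C_0$ is universal.*

The proof is in Appendix A.3. The profiles in Propositions 6 and 7 match because half-spaces are extremal for Gaussian isoperimetry. When $\lambda'<\lambda$ the two profiles are incompatible for large $z$. This is why Theorem 1 loses no constant factor in $\kappa$.

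## 4 Discussion

### 4.1 Advice to practitioners

A bound on $\kappa$ is not by itself a reason to expect a learned map to improve conditioning. In the worst case, neither a larger network nor a longer pilot run helps at any polynomial scale. A guarantee of improvement must use further structure in the model, as Hird and Livingstone do for linear maps.

Our results concern worst-case targets and the condition number. They do not say that flows are unhelpful on structured posteriors, and they are not lower bounds on mixing times.

### 4.2 Extensions

We hold $\kappa$ fixed and have not made the constants explicit. The threshold when $\kappa$ grows with $d$ is not determined here. Neither is the behaviour for $\sqrt d\lesssim\log S\lesssim\sqrt d\log d$.

Our definitions exclude maps that evaluate $\nabla U$ each time they are applied. They also exclude schemes that improve only the conditional distributions given an auxiliary variable.

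## Appendix A

### A.1 Proof of Proposition 5

**(i)** Put $b:=\log(4/\alpha)$. Each of the sets $\{W>b\}$ and $\{W<-b\}$ contributes at most $e^{-b}$ to the overlap. Hence
$$\nu(|W|\le b)\ge\alpha/2.\tag{1}$$

Let $X\sim\nu=e^{-V}$ and $Y_t:=tX+B_t$, where $(B_t)$ is an independent Brownian motion. A subscript $t$ denotes conditioning on $(Y_s)_{s\le t}$. The conditional law of $X$ has potential $V(x)+t|x|^2/2-Y_t\cdot x$, so its Poincaré constant is at most $1/(1+t)$.

The filtering equation gives
$$W(X)-\mathbb E_TW=\int_T^\infty|u_t|\,d\tilde B_t,\qquad u_t:=\mathrm{Cov}_t(W,X),$$
for a scalar Brownian motion $\tilde B$ in the filtration of $Y$. Put $\sigma^2:=\mathbb E\,\mathrm{Var}_TW$.

Integration by parts gives
$$tu_t=\mathbb E_t\nabla W-\mathrm{Cov}_t(W,\nabla V).$$
For $t\ge T$ the last term has $L^2$ norm at most $M\sigma/\sqrt t$. As a function of $Y_t$, the first term has Jacobian $\mathrm{Cov}_t(\nabla W,X)$, whose norm is at most $M/(1+t)$. The law of $Y_t$ has Poincaré constant at most $t^2+t$, so $\mathrm{Var}\,|\mathbb E_t\nabla W|\le M^2$.

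With the deterministic function $\gamma_t:=\mathbb E|\mathbb E_t\nabla W|/t$, we therefore have
$$\big\||u_t|-\gamma_t\big\|_2\le M/t+M\sigma/t^{3/2}.$$
It follows that $W(X)=\mathbb E_TW+\Gamma+e$. Here $\Gamma:=\int_T^\infty\gamma_t\,d\tilde B_t$ is Gaussian and independent of $\mathbb E_TW$, and
$$\|e\|_2^2\le2M^2/T+M^2\sigma^2/T^2 .$$

By (1), Chebyshev's inequality and the bound on the Gaussian density,
$$\frac\alpha4\le\mathbb P\Big(|\mathbb E_TW+\Gamma|\le b+\frac{2\|e\|_2}{\sqrt\alpha}\Big)\le\frac{b+2\|e\|_2/\sqrt\alpha}{\|\Gamma\|_2}.$$
Thus $\sigma\le\|\Gamma\|_2+\|e\|_2\le4b/\alpha+9\alpha^{-3/2}\|e\|_2$. Taking $T=18M^2\alpha^{-3/2}$ yields $\sigma\le8b/\alpha+18\alpha^{-3/2}$.

Next,
$$\frac d{dt}\mathbb E\,\mathrm{Var}_tW=-\mathbb E|u_t|^2\ge-\frac{\mathbb E\,\mathrm{Var}_tW}{1+t},$$
so $\mathrm{Var}_\nu W\le(1+T)\sigma^2$. Together with (1) this bounds $\|W\|_2$. Finally, (F2) gives
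$$\|\nabla W\|_2^2\le\|W\|_2\|\mathcal LW\|_2\le C\big(M^2d+M\|\nabla W\|_2^2\big)^{1/2},$$
which implies the gradient bound.

**(ii)** The measures $\nu_s\propto e^{-sW}\nu$, for $s\in[0,1]$, lie in $\mathcal W(1,M)$. If the conclusion fails, then by continuity $\mathrm{ov}(\nu,\nu_s)=1/2$ for some $s$. Part (i) gives $\mathrm{KL}(\nu_s|\nu)\le C(M)$.

Let $E:=\{|W-\int W\,d\nu|\le0.1\}$. For small $\epsilon_0$, Chebyshev's inequality and (F4) show that $E$ has mass at least $0.9$ under both $\nu$ and $\nu_s$. On $E$ the ratio $\nu_s/\nu$ varies by a factor of at most $e^{0.2}$, so it is at least $0.9e^{-0.2}$. The overlap is then at least $0.81e^{-0.2}>1/2$, a contradiction. ∎

### A.2 Proof of Proposition 6

Put $\delta:=\eta/10$. We first build one block, in a large dimension $n$. In Steps 1–3 constants depend only on $\lambda$ and $\delta$, although $o(1)$ terms may depend on $z$.

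Let $R^2:=K\sqrt n$, with $K$ to be chosen, and $N_0:=\lceil e^{(1+\delta)R^2/2}\rceil$. For $a\in[N_0]$ take independent uniform unit vectors $u_a$ and uniform signs $\xi_a$. Set
$$P:=\{y:\ |u_a\cdot y|\le R\text{ whenever }\xi_a=-1\},\qquad f_P(x):=\tfrac\lambda2|x-y_P(x)|^2,$$
where $y_P$ is the projection onto $P$. The function $f_P$ is even and convex, and its gradient $\lambda(x-y_P)$ is $\lambda$-Lipschitz.

Let $\bar f:=\mathbb Ef_P$, which is radial, and let $F:=f_P-\bar f$. Define
$$\Pi_P\propto e^{-|x|^2/2-f_P},\qquad\bar\Pi\propto e^{-|x|^2/2-\bar f}.$$
Both belong to $\mathcal C_n(\kappa)$. Norms of functions are taken under $\bar\Pi$.

Write $P^a$ for $P$ with the $a$th constraint dropped. The projections onto $P$ and $P^a$ agree outside
$$O_a:=\{x:\ |u_a\cdot y_{P^a}(x)|>R\}.$$
Since $y_{P^a}$ is odd and 1-Lipschitz, $O_a$ has mass at most $2e^{-R^2/2}$ under every even member of $\mathcal C_n(\kappa)$. By concentration of $|x|$, for each fixed $p$,
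$$\int_{O_a}|x|^p\,d\bar\Pi\le n^{O(1)}e^{-R^2/2}.\tag{2}$$

**Step 1: one draw carries bounded information.** Let $\mathsf P$ be the spectral projection of $-\mathcal L$, for $\bar\Pi$, onto $[0,R^2/50]$. We have $|\nabla F|\le\lambda|x|$, so (F2) gives $\|\mathcal LF\|_2^2\le2\kappa^3n$. Hence
$$\|F-\mathsf PF\|_2^2\le5000\kappa^3/K^2.$$
By the Efron–Stein inequality, (F1) and (2),
$$\mathbb E\|\mathsf PF\|_2^2\le\sum_a\mathbb E\|\mathsf P(f_P-f_{P^a})\|_2^2\le N_0\,e^{R^2/25}\,n^{O(1)}e^{-2R^2/3}=o(1).$$
Choose $K$ so that $\mathbb E\|F\|_2^2\le\epsilon_0(\kappa)/2$ for large $n$.

Put $\rho:=\mathbb E\int|y_P|\,d\bar\Pi$. By (2), changing one pair $(u_a,\xi_a)$ changes $\|F\|_2^2$ and $\int|y_P|\,d\bar\Pi$ by at most $n^{O(1)}e^{-R^2/2}$. McDiarmid's inequality shows that, outside an event of probability at most $\exp(-e^{R^2/3})$,
$$\|F\|_2^2\le\epsilon_0,\qquad\Big|\int|y_P|\,d\bar\Pi-\rho\Big|\le1.\tag{3}$$
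When (3) holds, Proposition 5 gives $\mathrm{KL}(\Pi_P|\bar\Pi)\le C$ and $\|\nabla F\|_2^2\le C\sqrt n$. In all cases (F1) gives $\mathrm{KL}(\Pi_P|\bar\Pi)\le\lambda^2n$.

Call the law of $(u,\xi,X)$ *planted* when $X\sim\Pi_P$, and *null* when $X\sim\bar\Pi$ independently of $(u,\xi)$. We have shown that
$$\mathrm{KL}(\text{planted}\,|\,\text{null})\le C.\tag{4}$$

**Step 2: the radius of the projection.** Let $\Psi(t):=\mathbb P(|u_1\cdot e|>t)$ for a unit vector $e$. The density of $u_1\cdot e$ is proportional to $(1-t^2)^{(n-3)/2}$. Therefore, uniformly for $t\asymp n^{-1/4}$,
$$\log\Psi(t)\sim-nt^2/2,\qquad(\log\Psi)'(t)\sim-nt.\tag{5}$$

Almost surely the bounding hyperplanes of distinct slabs are in general position. For almost every $x$, the number $I(x)$ of constraints active at $y_P(x)$ is then at most $n$. These constraints are exactly the $a$ with $\xi_a=-1$ and $x\in O_a$, and $\Delta f_P=\lambda I$. Since $u_1$ is independent of $(P^1,X)$ under the null law,
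$$\mathbb EI(X)=\tfrac12N_0\,\mathbb E\,\Psi\big(R/|y_{P^1}(X)|\big).\tag{6}$$
By (2), (3) and (F1), under the same law,
$$\mathbb P\Big(\big||y_{P^1}(X)|-\rho\big|>2+t\Big)\le2e^{-t^2/2}+\exp(-e^{R^2/3}),\tag{7}$$
and likewise for $y_P$. As $I\le n$, (5)–(7) imply $\rho^2\le(1+o(1))n/(1+\delta)$.

For a lower bound put $h:=\int x\cdot\nabla\bar f\,d\bar\Pi$. Two integrations by parts give
$$\mathbb E|X|^2=n-h,\qquad\lambda\,\mathbb EI(X)=\int\nabla\bar f\cdot(x+\nabla\bar f)\,d\bar\Pi\ge h.$$
Since $x\cdot(x-y)\ge(|x|^2-|y|^2)/2$, we also have
$$h\ge\tfrac\lambda2\big(n-h-\mathbb E|y_P(X)|^2\big).$$
The upper bound on $\rho$ now yields $\mathbb EI(X)\ge cn$.

By (7), the event $|y_{P^1}|>\rho+3R$ contributes $o(1)$ to (6). So $N_0\Psi(R/(\rho+3R))\ge cn$, and (5) gives $\rho^2\sim n/(1+\delta)$. Again by (5), the function $s\mapsto\log\Psi(R/s)$ is $O(1)$-Lipschitz on $[\rho-3R,\rho+3R]$. Using (7) in (6) once more, we obtain
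$$cn\le N_0\Psi(R/\rho)\le Cn.\tag{8}$$

**Step 3: the bias.** Put $r_0^2:=2\log N_0$, so that $r_0^2\sim(1+\delta)R^2\sim nR^2/\rho^2$. Define
$$t_1:=\frac R\rho\Big(1+\frac z{r_0^2}\Big),\qquad D(x):=\{a:\ |u_a\cdot x|>t_1|x|\},\qquad k_0:=N_0\Psi(t_1).$$
By (5) and (8), $ce^{-z}n\le k_0\le Cn$. Let $T:=\sum_{a\in D(X)}\xi_a$.

Let $X\sim\Pi_{P^1}$ and $y:=y_{P^1}(X)$. Adding the first slab to $P^1$ raises the potential by a function $\psi\ge0$ that vanishes outside $O_1$. Every $y'\in P^1$ satisfies $|X-y'|^2\ge|X-y|^2+|y-y'|^2$, and therefore
$$\psi(X)\ge\tfrac\lambda2\big(|u_1\cdot y|-R\big)_+^2 .$$
The normalising constant changes by a factor $1-O(e^{-R^2/2})$. Comparing the cases $\xi_1=\pm1$ gives
$$\mathbb E_{\rm planted}T=\frac{k_0}2\Big(\mathbb E\big[1-e^{-\psi(X)}\ \big|\ 1\in D(X)\big]-O(e^{-R^2/2})\Big).\tag{9}$$
On the right $u_1$ is independent of $(P^1,X)$, and the conditioning does not change the law of $(P^1,X)$.

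Let $y_\perp$ be the component of the projection orthogonal to $X$. As $\bar f$ is radial, $|y_\perp|\le|\nabla F|/\lambda$. Under the null law, with probability as close to one as we please for a suitable $C$,
$$|y_\perp|^2\le C\sqrt n,\qquad|y|\ge\rho-C.$$
By (4) and (F4) the same is true under the planted law. It remains true after conditioning on $\xi_1=1$, which produces the law of $(P^1,X)$. Since $y\cdot X\ge0$, these bounds imply $y\cdot X/|X|\ge\rho-C$.

Given $u_1\cdot X$, the variable $u_1\cdot y_\perp$ has second moment at most $|y_\perp|^2/(n-1)$. Hence, with conditional probability at least $1-\delta$ in (9),
$$|u_1\cdot y|-R\ge t_1(\rho-C)-Cn^{-1/4}-R\ge\frac{z/\sqrt{1+\delta}-C'}{r_0}.$$
For $z\ge z_0(\lambda,\delta)$ and large $n$, it follows that
$$\mathbb E_{\rm planted}T\ge(1-4\delta)\,k_0\,\frac{\lambda z^2}{4r_0^2}.\tag{10}$$

Under the null law, $T$ is a sum of independent symmetric variables in $\{0,\pm1\}$ with total variance $k_0$. Bernstein's inequality, (4) and (F4) give
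$$\mathbb E_{\rm planted}\min(T^2/k_0,|T|)\le C.\tag{11}$$
In the same way, $|D(X)|\le(1+\delta)k_0$ with planted probability $1-o(1)$.

**Step 4: amplification.** Take $\ell$ independent blocks of dimension $n=\lfloor d/\ell\rfloor$, and make the remaining coordinates standard Gaussian. Let $\Pi_\xi$ and $\bar\Pi$ be the resulting products. Put $N:=\ell N_0$ and $k:=(1+\delta)\ell k_0$. Then $k\ge c_0e^{-z}d$, with $c_0$ independent of $\ell$ and $z$. Let $D(x)$ be the union of the sets from the blocks, replaced by $\emptyset$ if it has more than $k$ elements.

Split each block statistic $T_i$ at $|T_i|=k_0$. Then (11) gives
$$\mathbb E\Big|\sum_{i}(T_i-\mathbb ET_i)\Big|\le\sqrt{C\ell k_0}+2C\ell .$$
By (10) and Markov's inequality, the event $\sum_{a\in D(X)}\xi_a<\beta k$ has planted probability at most $C(z)/\sqrt\ell+o(1)$. Also $\beta^2k\ge c(z)\ell$.

Fix $\ell$ so large that (b) holds and this probability is at most $\zeta/4$. By Markov's inequality and (3), some choice of the directions $u_a$ satisfies (c).

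Property (a) holds because $\bar\Pi(a\in D(x))\le\Psi(t_1)=k_0/N_0$. For (d), Carathéodory's theorem shows that the projections in all the blocks are determined by at most $d$ slabs. ∎

### A.3 Proof of Proposition 7

Constants in $O(\cdot)$ may depend on $B$, $\lambda'$ and the constants in Assumption 3.1. Constants written $C$ are universal.

Put $W_\xi:=V_\xi-V_0$ and
$$\theta(u):=(e^u+1/B)^{-1}+1/B,\qquad\phi:=-\log\theta,\qquad\omega_\xi:=\frac{\theta(W_\xi)}{\mathbb E\theta(W_\xi)}.$$
Then $b_a=\mathbb E[\xi_a\omega_\xi]$, $0\le\phi'\le1$, $|\phi''|\le2$ and $\omega_\xi\le2B^2$. The measure $\mu$ has mass at most $2$, and $\mu\le2B\nu_0$. We often drop the subscript $\xi$.

By Proposition 5 and concentration of the $\lambda'$-Lipschitz function $|Z_\xi|$,
$$\int|Z_\xi|^p\,d\nu_0=O(d^{p/4})\quad\text{for each fixed }p.\tag{12}$$

**Step 1: locality.** For a unit vector $v$, the average of $e^{(v\cdot\xi)^2/4}$ over the whole cube is at most $\sqrt2$. So (F4) gives $\|\mathbb E\xi\xi^T\|\le4(S+1)$. Consequently
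$$\sum_a(\mathbb E\xi_a)^2=O(S),\qquad\sum_ab_a^2=O(S),\qquad\sum_a|\nabla b_a|^2=O(S)\,\mathbb E|Z|^2.\tag{13}$$

Let $\tau:=1/(dS)$ and
$$E_a:=\{y:\ |b_a(y)|>1/d\ \text{ or }\ |\nabla b_a(y)|>\tau\}.$$
Let $H_0$ consist of the $a$ for which $\nu_0(E_a)>N^{-1+\eta}$ or $|\mathbb E\xi_a|>1/d$. By (12) and (13), $|H_0|\le N^{1-\eta+o(1)}$. From now on $a\notin H_0$.

Each $w_\xi$ has the 1-strongly convex potential $\log(e^{V_\xi}+e^{V_0}/B)$. It has mass $\Omega(1)$ and is bounded by $B\nu_0$. Apply (F3) to $\nu_0$ and to each normalised $w_\xi$, and then average. With $\varrho:=(1-\eta)r$ and $d$ large, this gives
$$\varrho\int\varphi\,d\mu\le\int|\nabla\varphi|\,d\mu\tag{14}$$
for every locally Lipschitz $\varphi\ge0$ that vanishes outside $E_a$.

Let $J(y):=\{a\notin H_0:y\in E_a\}$. Let $\delta(y)$ be the total variation distance between the law of $(\xi_a)_{a\in J(y)}$ and the uniform law.

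The numbers $s_a:=\log2-\mathsf H(\xi_a\,|\,\xi_{a'},\ a'<a)$, where $\mathsf H$ is Shannon entropy, are nonnegative and sum to at most $S$. By the chain rule, as in Shearer's lemma, the relative entropy of $(\xi_a)_{a\in J}$ with respect to the uniform law is at most $\sum_{a\in J}s_a$. Pinsker's inequality therefore gives
$$\int\delta^2\,d\nu_0\le SN^{-1+\eta}.\tag{15}$$

**Step 2: the Hessians of the biases.** Evaluate $\phi'$ and $\phi''$ at $W$, and put
$$m:=\mathbb E[\omega\phi'Z],\qquad G:=\phi'\nabla^2W,\qquad Q:=(\phi'Z-m)(\phi'Z-m)^T-\phi''ZZ^T.$$
Let $\tilde G:=\omega(G-\mathbb E[\omega G])$ and $\tilde Q:=\omega(Q-\mathbb E[\omega Q])$. Differentiating twice gives $\nabla^2\omega=\tilde Q-\tilde G$. Thus
$$\nabla^2b_a=Q_a-G_a,\qquad G_a:=\mathbb E[\xi_a\tilde G],\qquad Q_a:=\mathbb E[\xi_a\tilde Q].$$

The matrix $G+\nabla^2V_0$ is a convex combination of $\nabla^2V_\xi$ and $\nabla^2V_0$, so its spectrum lies in $[1,1+\lambda']$. We can write
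$$G_a=\mathbb E\Big[\omega\,(\xi_a-b_a)\big(G+\nabla^2V_0-(1+\lambda'/2)\mathbf I_d\big)\Big],$$
and $\mathbb E[\omega|\xi_a-b_a|]\le1$. Hence
$$\|G_a\|\le\lambda'/2.\tag{16}$$

We claim in addition that
$$\sum_a\int_{E_a}\|G_a\|^2d\mu\le(2+o(1))\lambda'^2d,\qquad\sum_a\int_{E_a}\|Q_a\|^2d\mu=o(d).\tag{17}$$

For each $y$, couple $(\xi_a)_{a\in J(y)}$ with exactly uniform signs so that they differ with probability $\delta(y)$. Use the new signs in place of $\xi_a$ in the definitions of $G_a$ and $Q_a$. The resulting squared errors sum to $O(|J|\,\delta\,(1+\mathbb E|Z|^4))$. By (13), $|J|\le N^{o(1)}(1+\mathbb E|Z|^2)$. So (12) and (15) show that the errors integrate to $o(1)$. In proving (17) we may therefore treat the signs in $J=J(y)$ as independent and uniform.

*First bound in (17).* By duality there are matrices $B_a$ with $\sum_{a\in J}\|B_a\|_*^2\le1$ and
$$\Big(\sum_{a\in J}\|G_a\|^2\Big)^{1/2}=\sum_{a\in J}\langle B_a,G_a\rangle\le\lambda'\,\mathbb E\Big[\omega\Big\|\sum_{a\in J}\xi_aB_a\Big\|_*\Big].$$
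The nuclear norm here has mean at most $\sqrt d$, because $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. Its variance is at most $1$, by the Efron–Stein inequality. Since $\mathbb E\omega=1$ and $\omega\le2B^2$, the right side is at most $\lambda'(\sqrt d+2B^2)$. Squaring and integrating proves the bound.

*Second bound in (17).* Put
$$\chi:=\sum_{a\in J}\|Q_a\|_F^2,\qquad q:=\sup_{|v|=1}\mathbb E|\tilde Qv|^2.$$
Bessel's inequality gives $\sum_{a\in J}Q_a^2\preceq q\mathbf I_d$. Expanding the fourth power, as in the noncommutative Khintchine inequality, yields
$$\mathbb E\,\mathrm{Tr}\Big(\sum_{a\in J}\xi_aQ_a\Big)^4\le3\,\mathrm{Tr}\Big(\sum_{a\in J}Q_a^2\Big)^2\le3q\chi .$$
Therefore
$$\chi=\mathbb E\Big\langle\sum_{a\in J}\xi_aQ_a,\tilde Q\Big\rangle\le(3q\chi)^{1/4}\big(\mathbb E\|\tilde Q\|_*^2\big)^{1/2},$$
and so $\chi^3\le3q(\mathbb E\|\tilde Q\|_*^2)^2$.

Write $\Sigma:=\mathbb EZZ^T$. For unit $v$ we have $|Qv|^2=O\big((|Z|+|m|)^3(|Z\cdot v|+|m\cdot v|)\big)$. It follows that
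$$q=O\big((\mathbb E|Z|^6)^{1/2}\|\Sigma\|^{1/2}\big),\qquad\mathbb E\|\tilde Q\|_*^2=O(\mathbb E|Z|^4).$$
Hölder's inequality, (12) and Assumption 3.1 now give
$$\int\chi\,d\nu_0=O\big(d^{2/3}\,d^{1/4}\,d^{1/24}\big)=O(d^{23/24}).$$
This proves (17).

**Step 3: isoperimetry.** For a collection of functions put $[f]^2:=\sum_a\int f_a^2\,d\mu$. Apply (14) to $(|\nabla b_a|-\tau)_+^2$ and sum over $a$. The Cauchy–Schwarz inequality and (17) give, for large $d$,
$$[(|\nabla b|-\tau)_+]\le4\lambda'\sqrt d/\varrho.$$
Next apply (14) to $(|b_a|-1/d)_+^2$. By (13), $\tau^2\sum_a\mu(|b_a|>1/d)=o(1)$, and so
$$[(|b|-1/d)_+]\le9\lambda'\sqrt d/\varrho^2.\tag{18}$$

Define
$$t_a:=2\varrho\max\Big(\frac{|\nabla b_a|}{\lambda'},\sqrt{\frac{|b_a|}{\lambda'}}\Big),\qquad F(s):=\frac1d\sum_a\mu(t_a>s).$$
Since $\varrho\asymp d^{1/4}$, we have $\{t_a>1\}\subset E_a$. The last two bounds and Chebyshev's inequality give $F(1)\le C$.

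Almost everywhere on $\{t_a>1\}$,
$$|\nabla t_a|\le\varrho\,\big(1+2\|Q_a\|/\lambda'\big).$$
On the first branch of the maximum this follows from (16). On the second it follows because there $|\nabla b_a|\le\sqrt{\lambda'|b_a|}$.

Apply (14) to $\varphi=(e^{\min(t_a,s)}-e)_+$ and sum over $a$. By (17) and $F(1)\le C$, the terms involving $Q_a$ contribute $o(d)$. The integrals of $e^{t_a}$ over $\{1<t_a<s\}$ appear on both sides and cancel. What remains is
$$(e^s-e)F(s)\le eF(1)+o(1).$$
Hence $F(s)\le Ce^{-s}+o(1)$ for each fixed $s\ge2$.

Finally put $v_a:=4\varrho^2|b_a|/\lambda'$, so that $v_a\le t_a^2$. The quantity to be bounded equals
$$\frac{\lambda'}{4\varrho^2}\int_s^\infty2u\sum_a\mu(v_a>u^2)\,du.$$
The integrand is at most $2ud\,F(u)$, and by (18) it is also at most $Cd\,u^{-3}$. Dominated convergence completes the proof. ∎

### A.4 Proof of Theorems 1 and 2

Choose $\kappa'<\kappa''<1+\lambda'<\kappa=1+\lambda$, and put $\alpha:=(1-\epsilon)/2$. Fix $\eta\in(0,1/10)$ so small that
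$$(1+\eta)^4\lambda'\le(1-2\eta)(1-\eta)^3\lambda.\tag{19}$$
Take the targets of Proposition 6, with $z$ large and $\zeta$ small in terms of $\lambda,\lambda',\eta,\alpha$.

Say that $g$ *serves* $\xi$ if $\xi$ is regular and there is a smooth density $\nu_\xi\in\mathcal W(m_\xi,\kappa''m_\xi)$, for some $m_\xi>0$, with
$$\mathrm{ov}(\nu_\xi,g_\#\Pi_\xi)\ge\alpha .$$

**Lemma 8.** *If $S=N^{o(1)}$, then for large $d$ no diffeomorphism serves a fraction $e^{-S}$ of $\{\pm1\}^N$.*

*Proof.* Suppose that, along a sequence of dimensions, $g$ serves such a set $A$. We shall pass to subsets of $A$ several times, always keeping the density at least $\exp(-N^{o(1)})$. We write $D(y)$ for $D(g^{-1}(y))$, and put $c_\xi:=\min(\nu_\xi,g_\#\Pi_\xi)$.

**Step 1: reveal some of the bits.** This step resembles the pinning argument of Montanari (2008). For uniform $\sigma\in\{\pm1\}^N$, the expectation of
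$$\int\Big(\Big|\sum_{a\in D(y)}\sigma_a\xi_a\Big|+\Big|\sum_{a\in D(y)}\sigma_a\Big|\Big)\,d\nu_\xi(y)\tag{20}$$
is at most $2\sqrt k$. Fix $\sigma$ such that (20) is at most $4\sqrt k$ for half of $A$, and keep that half.

Let $H:=\{a:\sigma_a=1\}$. Fix the bits outside $H$ at their most common joint value. We now regard $A$ as a subset of $\{\pm1\}^H$, and its density has not decreased.

Let $T_\xi(y)$ and $T^\circ(y)$ be the sums of $\xi_a$ over $D(y)\cap H$ and $D(y)\setminus H$ respectively. The second sum does not depend on $\xi\in A$, and neither does the set
$$E:=\big\{y:\ T^\circ(y)\ge(1-\eta)\beta k/2,\quad|D(y)\cap H|\le(1+\eta)k/2\big\}.$$
For every $\xi\in A$, the bound on (20) and Proposition 6(b,c) give
$$\int|T_\xi-T^\circ|\,d\nu_\xi\le4\sqrt k,\qquad c_\xi(E)\ge\alpha-\zeta-\frac{4\sqrt\zeta}\eta-o(1)\ge\frac{3\alpha}4.\tag{21}$$

**Step 2: a common scale.** Recall that $\mathrm{KL}(\Pi_\xi|\bar\Pi)=O(1)$. So the likelihood ratios $\Pi_\xi/\bar\Pi$ are uniformly bounded in $\Pi_\xi$-probability, and $\min(c_\xi,g_\#\bar\Pi)$ has mass $\Omega(1)$. Let $h_\xi\le1$ be its density with respect to $g_\#\bar\Pi$. For independent uniform $\xi,\xi'\in A$,
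$$\mathbb E\,\mathrm{ov}(\nu_\xi,\nu_{\xi'})\ge\int(\mathbb Eh_\xi)^2\,d(g_\#\bar\Pi)=\Omega(1).$$
Hence one member of the family has overlap $\Omega(1)$ with a constant fraction of the members. We keep that fraction.

The first coordinate under $\nu_\xi$ has variance at most $1/m_\xi$ and density at most $\sqrt{\kappa''m_\xi}$. An overlap of $\Omega(1)$ therefore forces the scales $m_\xi$ to agree up to a bounded factor. Keep a constant fraction on which they agree up to the factor $(1+\lambda')/\kappa''$. After composing $g$ with a dilation, every $\nu_\xi$ lies in $\mathcal W(1,1+\lambda')$.

Repeating the first selection, we obtain $\nu_1=e^{-V_1}$ in this class that has overlap $\Omega(1)$ with every remaining $\nu_\xi=e^{-V_\xi}$.

**Step 3: remove shared directions.** By Proposition 5, the vectors $\nabla V_\xi-\nabla V_1$ have squared norm $O(\sqrt d)$ in $L^2(\nu_1;\mathbb R^d)$.

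Suppose that their covariance operator, for uniform $\xi\in A$, has an eigenvalue greater than $1$. Partition $A$ by the integer part of the corresponding coordinate. There are at most $d$ classes, and on average the trace of the covariance falls by at least $3/4$. Classes of relative size below $d^{-3}$ have total weight at most $d^{-2}$. So the trace falls by at least $1/2$ in some class of relative size at least $d^{-3}$, and we pass to that class.

After $O(\sqrt d)$ such steps the covariance operator has norm at most $1$. The density of $A$ has fallen by a factor of at most $e^d$.

Now let $\nu_0=e^{-V_0}$ be proportional to $e^{-\mathbb EV_\xi}$. Jensen's inequality gives $\nu_0\ge e^{-\mathbb EV_\xi}$. By Proposition 5, both $V_\xi-V_1$ and $\mathbb EV_\xi-V_1$ are $O(1)$ in $L^2(\nu_1)$. Thus $\mathrm{KL}(\nu_1|\nu_0)=O(1)$. Also $\min(\nu_0,\nu_\xi)\ge c\nu_1$ on a set of $\nu_1$-mass at least $1/2$, so $\mathrm{ov}(\nu_0,\nu_\xi)=\Omega(1)$.

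Put $Z_\xi:=\nabla V_\xi-\nabla V_0$ and $\Gamma:=Z_\xi\cdot Z_{\xi'}$. The mean square of $\int\Gamma\,d\nu_1$ over independent $\xi,\xi'$ is the squared Hilbert–Schmidt norm of the covariance operator, and is therefore $O(\sqrt d)$.

The fields $Z_\xi$ are $\lambda'$-Lipschitz, with $L^2$ norm $O(d^{1/4})$ under both $\nu_0$ and $\nu_1$. By (F1), $W_2(\nu_0,\nu_1)=O(1)$. So the means of $\Gamma$ under the two measures differ by $O(d^{1/4})$. The Poincaré inequality gives $\mathrm{Var}_{\nu_0}\Gamma=O(\sqrt d)$. Consequently
$$\int\|\mathbb EZ_\xi Z_\xi^T\|_F^2\,d\nu_0=\mathbb E\int\Gamma^2d\nu_0=O(\sqrt d),$$
and Assumption 3.1 holds.

**Step 4: compare the biases.** By Proposition 5 we can fix $B\ge8/(\eta\alpha)$ such that $\nu_\xi(\nu_\xi>B\nu_0)\le\alpha/4$ for all $\xi\in A$. Apply Proposition 7 with this $B$.

Remove from $E$ every $y$ for which $D(y)$ meets $H_0$. By Proposition 6(a), the removed set has $g_\#\bar\Pi$-mass at most $N^{-\eta+o(1)}$. By (F4) it has $c_\xi$-mass $o(1)$. So (21) leaves $\nu_\xi(E)\ge\alpha/2$.

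Since $w_\xi\ge\nu_\xi/2$ wherever $\nu_\xi\le B\nu_0$,
$$p:=\mathbb Ew_\xi(E)\ge\alpha/8,\qquad\mu(E)\le p+1/B\le(1+\eta)p.$$

Consider
$$\mathcal I:=\int_E\sum_{a\in D(y)\cap H}b_a\,d\mu=\mathbb E\int_ET_\xi\,dw_\xi+\frac1B\int_E\mathbb ET_\xi\,d\nu_0.$$
Using $w_\xi\le\nu_\xi$, (21) and $|\mathbb E\xi_a|\le1/d$, we find
$$\mathcal I\ge(1-\eta)\frac{\beta kp}2-4\sqrt k-\frac kd.$$

For an upper bound take $s:=(1+\eta)z$, and let $\beta':=\lambda's^2/(4(1-\eta)^2r^2)$. By (19), $(1+\eta)^2\beta'\le(1-2\eta)\beta$. Since $b_a\le\beta'+(|b_a|-\beta')_+$, Proposition 7 gives
$$\mathcal I\le(1-2\eta)\frac{\beta kp}2+\big(C_0se^{-s}+o(1)\big)\frac{\lambda'd}{r^2}.$$

Subtract the two bounds and divide by $\beta k$. Using $k\ge c_0e^{-z}d$ and $\beta^2k\ge1/\zeta$, we obtain
$$\frac{\eta\alpha}{16}\le4\sqrt\zeta+\frac{5C_0}{c_0z}e^{-\eta z}+o(1).$$
Neither $c_0$ nor $C_0$ depends on $z$ or $\zeta$. The inequality is therefore false once $z$ is large and $\zeta$ is small. ∎

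**Proof of Theorem 1.** If the theorem fails, there are dimensions $d\to\infty$ and families $\mathcal G$ of size $e^{o(\sqrt d)}=N^{o(1)}$ that achieve $\kappa_\epsilon\le\kappa'$ on every smooth target in $\mathcal C_d(\kappa)$.

Apply this to a mollification of each regular $\Pi_\xi$ by an even kernel, and mollify the approximating distribution as well. Each mollification can be made to cost at most $(1-\epsilon)/4$ in total variation. Every regular $\xi$ is then served by some $g\in\mathcal G$. One map serves a fraction at least $1/(2|\mathcal G|)$ of the cube, contradicting Lemma 8. ∎

**Proof of Theorem 2.** If the theorem fails, there are dimensions $d\to\infty$ and procedures with budget $Q=N^{o(1)}$ that succeed with probability at least $1/100$ on every regular $\Pi_\xi$.

Replace the draws by draws from $\bar\Pi$, while still answering queries with $U_\xi$. By Proposition 6(c) and (F4), the success probability remains at least $e^{-O(Q+1)}$. Fix the draws and the random seed so that the procedure succeeds on that fraction of the regular strings.

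By Proposition 6(d), the procedure now has at most $(N+1)^{dQ}$ possible outputs. One of these serves a fraction $\exp(-N^{o(1)})$ of the cube, contradicting Lemma 8. ∎

### A.5 Proof of Theorem 3

We may assume $\epsilon\le1/2$. We use the following consequence of Caffarelli's contraction theorem (Milman, 2018). For a 1-strongly log-concave measure, the ordered eigenvalues of $-\mathcal L$ are at least those of the standard Gaussian. In particular, at most $(d+1)^j$ of them lie below $j$.

Fix $\nu\in\mathcal W(1,\kappa)$, and consider the $\nu'\in\mathcal W(1,\kappa)$ with $\mathrm{TV}(\nu,\nu')\le1/2$. By Proposition 5, $W':=\log(\nu/\nu')$ satisfies $\|W'\|_2\le C$ and $\|\nabla W'\|_2^2\le C\sqrt d$. It is therefore within $\delta$, in $L^2(\nu)$, of its spectral projection below $j:=\lceil C\sqrt d/\delta^2\rceil$.

Cover the projections by at most $(3C/\delta)^{(d+1)^j}$ balls of radius $\delta$. If $\nu'$ and $\nu''$ fall in the same ball, then $\|W'-W''\|_2\le4\delta$, and
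$$\mathrm{TV}(\nu',\nu'')\le\sqrt\delta+\nu'\big(|W'-W''|>\sqrt\delta\big).$$
The last event has $\nu$-mass at most $16\delta$, and $\mathrm{KL}(\nu'|\nu)\le C$. By (F4), the right side is at most $\epsilon/2$ for a suitable $\delta=\delta(\kappa,\epsilon)$. So each ball of radius $1/2$ in $\mathcal W(1,\kappa)$ has an $\epsilon/2$-net inside the class with at most $\exp(e^{C\sqrt d\log d})$ elements.

Now let $\Pi\in\mathcal C_d(\kappa)$ and $J:=\lceil2\kappa\sqrt d\rceil$. For $0\le i\le J$, let $\Pi_i$ have potential $(1-i/J)|x|^2/2+(i/J)U$. By (F1) and Pinsker's inequality, $\mathrm{TV}(\Pi_i,\Pi_{i+1})\le1/4$.

Start from the set $\{\mathcal N(0,\mathbf I_d)\}$, and $J$ times replace each element by the net of its ball. By induction, the $i$th set contains a point within $\epsilon/2$ of $\Pi_i$. The final set is therefore an $\epsilon/2$-net for $\mathcal C_d(\kappa)$, with at most $\exp(Je^{C\sqrt d\log d})$ elements.

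Mollify each element at a cost of at most $\epsilon/2$, and let $\mathcal G$ consist of their Knothe–Rosenblatt maps to $\mathcal N(0,\mathbf I_d)$. These are diffeomorphisms, and they preserve total variation distance. ∎
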